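# How Sensitive Can a C-RASP Program Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two theories are widely used to predict what transformers learn. One calls a task easy if it has a C-RASP program, and the other calls it hard if its average sensitivity is linear in the input length $n$. We ask whether a task can meet both criteria, and find that it can. The supremum of the asymptotic sensitivity per bit is $0$ for programs of depth one, exactly $1-1/\sqrt2$ at depth two, and $1$ from depth four on. We leave depth three open. At depth five, a single program computes, with 99% accuracy, the parity of a prefix covering 99% of any long random string. In contrast, every program has vanishing correlation with the parity of the whole string. The same statements hold, layer for layer, for the fixed-precision transformers that C-RASP characterizes.

## 1 Introduction

Altabaa, Schnabel, and Tomlinson (2026) compare seven theories of transformers on a shared suite of tasks. They arrange six of the theories in a Venn diagram and leave out the seventh, Sensitivity, because it concerns learning. But Sensitivity also divides tasks into easy and hard, so we can ask where it belongs.

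For most of the theories, it is known whether they can call a highly sensitive task easy. Star-free languages and $\mathsf{AC}^0$ have polylogarithmic average sensitivity (Linial et al., 1993), while $\mathsf{TC}^0$, MPC, and BAPO contain Parity. The remaining case is C-RASP, whose predictions agree most often with the experiments in that comparison.

The available examples suggest that C-RASP has low sensitivity. It contains Majority, with sensitivity $\Theta(\sqrt n)$, and excludes Parity. Its regular languages are all star-free (see Yang et al., 2026). If this pattern held in general, every hardness prediction of Sensitivity would already follow from C-RASP.

We show that the pattern fails, and we measure by how much. Read a bit string as a sequence of points scored by two players. The task **TieBreak** asks which player more often won the point played at a tied score. Two prefix counts and a comparison answer this from the running score, yet the average sensitivity is asymptotic to $n/(2\pi)$. With two more layers, programs come arbitrarily close to the sensitivity of Parity.

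## 2 Two Theories of Transformer Capabilities

**C-RASP: nested prefix counts.** A C-RASP program (Yang and Chiang, 2024) computes Boolean and integer values at every position, and positions communicate only through prefix counts. Its depth is the nesting depth of these counts. Huang et al. (2025) prove that an idealized transformer learner length-generalizes on every task with such a program.

Yang et al. (2025, Theorem 3.1) prove that a language has a depth-$d$ program exactly when a $d$-layer fixed-precision transformer recognizes it. Their transformers are causal, use a start token and no positional encoding, and do not round the sums inside attention. We use "fixed-precision transformer" in this sense.

**Sensitivity: the effect of one flipped bit.** The average sensitivity $\mathrm{as}_n(f)$ is the expected number of bits of a uniform input whose flip changes the output. Transformers are empirically biased toward low sensitivity (Bhattamishra et al., 2023). Hahn and Rofin (2024) show, in their transformer model, that linear sensitivity forces sharp minima of the loss.

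### 2.1 Additional Related Work

**Sensitivity of transformers.** Kozachinskiy et al. (2026) bound the average sensitivity of one-layer transformers by $\sqrt n\,(\log n)^{O(1)}$. Our depth-one bound is an elementary counterpart. With more layers, transformers can compute Parity (Chiang and Cholak, 2022; Kozachinskiy et al., 2026), but these constructions lie outside C-RASP. Köver et al. (2026) relate the distribution of sensitivities to volume in parameter space. We know of no earlier C-RASP task with linear average sensitivity.

**Lower bounds for C-RASP.** Huang et al. (2025) prove that no program computes Parity on all inputs, even with periodic and local positional predicates. For programs without those predicates, we strengthen this to a correlation bound. Our proof borrows the idea of holding comparisons constant one layer at a time, as in the depth reduction of Yang et al. (2025).

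**Random walks and cuts.** The $n^{1/4}$ fluctuations we use go back to Dobrushin (1955), and Lemma 3 is a version of this classical limit theorem (see Csáki et al., 1992). Noise-sensitive functionals of walks and their excursions appear in Warren (1999) and Prigent and Roberts (2019). Lemma 6 is a continuous form of the maximum cut problem for powers of paths and cycles (Dębski et al., 2017; Alcón et al., 2024). We prove it directly and claim no priority for its constant.

## 3 Methodology

We view the input as a simple random walk. Flipping one bit moves the rest of the walk up or down by two.

Most statistics available to a program barely register this shift. The exception is the sum of the steps taken from a given level. These sums are asymptotically independent Gaussians at different levels, and a flip shifts their indices for the remainder of the input. At depth two, this reduces the maximum sensitivity to a cut problem on the real line.

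Deeper programs can also count rare events. Such a counter is large, yet with high probability it does not change after a small initial fraction of the input. Its multiples mark times and levels that a typical flip cannot move. A program can then measure the walk against these marks.

## 4 Results

**Where the theories agree and disagree.** The task suite of Altabaa et al. (2026) realizes three of the four possible pairs of predictions. TieBreak supplies the fourth.

| | Sensitivity: Easy | Sensitivity: Hard |
|---|---|---|
| **C-RASP: Easy** | Majority | **TieBreak** |
| **C-RASP: Hard** | Index | Parity |

**How far the disagreement goes.** Let $\sigma_d$ be the supremum of $\limsup_n \mathrm{as}_n(f)/n$ over programs $f$ of depth at most $d$. For comparison, this ratio is $1/2$ for a random function and $1$ for Parity.

**Theorem (Informal).** *(i) We have $\sigma_1=0$, $\sigma_2=1-1/\sqrt2$, and $\sigma_d=1$ for $d\ge4$. (ii) Depth five suffices to compute the parity of a $(1-\varepsilon)$-fraction of a random string with accuracy $1-\varepsilon$. (iii) On the parity of the whole string, every program has accuracy tending to $1/2$.*

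Appendix A gives the formal statements, and Appendices B–D prove them.

## 5 Discussion

**Neither theory subsumes the other.** TieBreak is covered both by the length generalization guarantee of Huang et al. and by the sharpness criterion of Hahn and Rofin. The two theorems concern different models and different notions of learning, so they are consistent. The predictions drawn from them conflict. No benchmark of regular languages can expose this conflict, since the regular languages of C-RASP have low sensitivity.

**Why Parity is hard for C-RASP.** The obstacle is neither high sensitivity nor counting modulo two. Our depth-five program uses the last $\varepsilon n$ bits to read out the parity of what precedes them. The lower bound shows that a program cannot account for those last bits as well.

**Limitations.** We do not determine $\sigma_3$. The upper bounds concern C-RASP without positional predicates. All results are asymptotic, and the programs approaching the suprema are large. We have not trained transformers on these tasks.

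## 6 Conclusion

Membership in C-RASP does not imply low sensitivity, even at depth two. Because TieBreak has a very short program, it offers a direct experimental test of which theory better predicts training.

## A Definitions and Main Results

### A.1 Definitions and conventions

The input $x$ is uniform in $\{\pm1\}^n$, and $x^{\oplus t}$ is $x$ with bit $t$ flipped. Thus
$$\mathrm{as}_n(f)=\sum_{t=1}^n\Pr[f(x)\ne f(x^{\oplus t})].$$
Parity is the parity of the number of $+1$s. All Boolean outputs are written as $\pm1$.

A program is a finite list of streams built from letter tests, Boolean connectives, prefix counts $\#[j\le i:P(j)]$, the constant $1$, addition, subtraction, and comparisons. Its output is its last Boolean stream at position $n$. We write each comparison as $\Lambda\ge0$, where $\Lambda$ is an integer affine combination of counts. Rational coefficients are allowed by clearing denominators.

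The position $i$ and the walk $S_i=x_1+\dots+x_i$ have depth one. A comparison may use $S_{i-1}$ by splitting on the value of $x_i$. If $P$ has depth $d$, then $\sum_{j\le i}P(j)x_j$ is a difference of two counts of depth $d+1$. In particular, the streams
$$L_k(i)=\#[j\le i:S_{j-1}=k],\qquad \xi_k(i)=\sum_{j\le i}\mathbf 1[S_{j-1}=k]\,x_j$$
have depth two. TieBreak is the test $\xi_0(n)\ge0$.

### A.2 Main results

**Theorem 1 (Sensitivity by depth).**

1. *Every depth-one program has $\mathrm{as}_n=O(\sqrt n)$.*
2. *For every depth-two program, $\mathrm{as}_n/n$ converges. The supremum of these limits is $1-1/\sqrt2$. For TieBreak the limit is $1/(2\pi)$.*
3. *For every $\varepsilon>0$, some depth-four program has $\mathrm{as}_n\ge(1-\varepsilon)n$ for all large $n$.*

**Theorem 2 (Parity on random inputs).**

1. *For every $\varepsilon>0$ there is a depth-five program $f$ with the following property. For all large $n$ there is a cutoff $T\in[(1-\varepsilon)n,n]$, determined by $n$ and the first $\lfloor\varepsilon n\rfloor$ bits, such that*
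$$\Pr[f(x)=\mathrm{Parity}(x_1\cdots x_T)]\ge1-\varepsilon.$$
2. *For every program $f$ there is $c>0$ such that $|\mathbb E[f(x)\,\mathrm{Parity}(x)]|=O(n^{-c})$.*

### A.3 Random walk tools

Let $\beta$ be a Brownian motion with jointly continuous local time $\ell^y(s)$. We use Donsker's theorem, gambler's ruin, the arcsine laws, and the following standard facts.

- **(F1)** The walk and $\beta$ can be coupled so that $|S_n-\beta(n)|+\sup_k|L_k(n)-\ell^k(n)|=o(\sqrt n)$ almost surely (Révész, 1981).
- **(F2)** Almost surely $\ell^0(s)>0$ for all $s>0$. The pair $(\beta(1),\ell^0(1))$ has a density.
- **(F3)** A sum of $m$ independent copies of a nonconstant integer variable takes any given value with probability $O(m^{-1/2})$. The walk stays negative for its first $m$ steps with probability $\Theta(m^{-1/2})$.

**Lemma 3 (Local fluctuations).** *Fix $p$. Let $k_1,\dots,k_p$ be distinct integers, possibly depending on $n$, with $k_a/\sqrt n\to y_a$. Jointly, as processes in $s\in[0,1]$,*
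$$\frac{S_{\lfloor ns\rfloor}}{\sqrt n}\Rightarrow\beta(s),\qquad \frac{L_{k_a}(\lfloor ns\rfloor)}{\sqrt n}\Rightarrow\ell^{y_a}(s),\qquad \frac{\xi_{k_a}(\lfloor ns\rfloor)}{n^{1/4}}\Rightarrow W_a(\ell^{y_a}(s)),$$
*where $\beta,W_1,\dots,W_p$ are independent Brownian motions. The same holds conditionally on any fixed number of initial bits.*

*Proof.* Generate $x$ from independent lists of uniform signs, numbered $0,\dots,p$. At level $k_a$, take the next unused sign of list $a$. At every other level, use list $0$. The resulting $x$ is uniform, and $\xi_{k_a}(i)$ is the sum of the first $L_{k_a}(i)$ signs of list $a$.

Apply Donsker's theorem on time scale $n$ to list $0$, and on time scale $\sqrt n$ to the others. This gives independent limits $\beta,W_1,\dots,W_p$. Only $O(\sqrt n)$ steps, in probability, use lists $1,\dots,p$. Hence $S$ is uniformly within $o(\sqrt n)$ of the partial sums of list $0$, in probability, and has the same limit $\beta$.

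By (F1), the local times converge jointly with $S$ to the local times of $\beta$. Composition gives the third limit. Finally, the first $r$ bits depend only on the first $r$ entries of each list, which do not affect the limits. ∎

## B Depths One and Two

At depth one, each comparison at position $n$ has the form $an+bS_n+c\ge0$. A flip changes it only if $S_n$ lies in an interval of bounded length. By (F3), every bit except the last changes the output with probability $O(n^{-1/2})$. This proves Theorem 1(1).

### B.1 Reduction to a Gaussian problem

For $v\in[0,1]$, let $G,G'$ be jointly Gaussian standard vectors, indexed by a finite set of integers, with
$$\mathbb E[G_kG'_l]=(1-v)\,\mathbf 1[l=k]+v\,\mathbf 1[l=k-2].\tag{1}$$
For a Borel function $F$ with values $\pm1$, define
$$d_F(v)=\Pr[F(G)\ne F(G')],\qquad J(F)=\int_0^1d_F(v)\,dv.$$
Call $F$ *conic* if it is a Boolean function of finitely many tests $\langle w,\cdot\rangle\ge0$ with rational $w\ne0$. For conic $F$, the function $F(\xi(n))$ has a depth-two program.

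**Proposition 4 (Limit formula).** *For every depth-two program, $\mathrm{as}_n/n$ converges to a weighted average of values $J(F)/2$ with $F$ conic. For the program $F(\xi(n))$, the limit is $J(F)/2$.*

*Proof.* **Normal form.** Regard $x$ as a prefix of an infinite random sequence. A depth-one comparison $ai+bS_i+c\ge0$ with $a\ne0$ almost surely settles to the truth value of $a>0$. If $a=0$, it is a fixed threshold test on $S_i$. So there is $k_0$ such that every comparison of the program satisfies
$$\Lambda(n)=\rho_n+\sum_{j\le n}\big(p(S_{j-1})+q(S_{j-1})x_j\big).$$
Here $p$ and $q$ are rational-valued and constant on each of $(k_0,\infty)$ and $(-\infty,-k_0)$, and $\rho_n$ is almost surely eventually constant.

Let $N=\#[j\le n:S_{j-1}>0]$, and omit the argument $n$ from the other streams. Counting crossings between levels $k$ and $k+1$, and summing the increments of $\max(S_j,0)$, gives
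$$\begin{aligned}(L_k+\xi_k)-(L_{k+1}-\xi_{k+1})&=2\big(\mathbf 1[S_n>k]-\mathbf 1[k<0]\big),\\ \sum_{j\le n}\mathbf 1[S_{j-1}>0]\,x_j&=\max(S_n,0)-\tfrac12(L_0+\xi_0).\end{aligned}$$
The corresponding sums over negative levels follow by subtraction. Write $\xi=(\xi_k)_{|k|\le k_0}$. On each of the events $S_n>k_0$ and $S_n<-k_0$, there are therefore fixed coefficients with
$$\Lambda(n)=(c_1n+c_2N)+(c_3S_n+c_4L_0)+\langle w,\xi\rangle+(c_5+\rho_n).\tag{2}$$
One of these two events holds with probability tending to one.

**The effect of a flip.** Choose $t$ uniformly from $\{1,\dots,n\}$, and use primes for quantities computed on $x^{\oplus t}$. Since $S'_j=S_j-2x_t$ for $j\ge t$,
$$\begin{aligned}|N'-N|&\le\textstyle\sum_{|k|\le2}L_k(n),\\ L'_0&=L_0(t)+L_{2x_t}(n)-L_{2x_t}(t),\\ \xi'_k&=\xi_k(t)+\xi_{k+2x_t}(n)-\xi_{k+2x_t}(t)+O(1).\end{aligned}$$
Thus $M_n=(N/n,\,S_n/\sqrt n,\,L_0/\sqrt n)$ changes by $o(1)$ in probability. Both strings are uniform, and up to an arbitrarily small error probability, $\rho_n$ is determined by a fixed number of initial bits. So $\rho'_n=\rho_n$ with probability tending to one.

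Given $x$, the pair $(t/n,x_t)$ is asymptotically uniform on $[0,1]\times\{\pm1\}$, by the law of large numbers. The last bit and the values $\rho_n$ are asymptotically independent of the limits in Lemma 3. Setting $V_n=1-L_0(t)/L_0(n)$, we obtain
$$\big(M_n,\;V_n,\;\xi/\sqrt{L_0},\;\xi'/\sqrt{L_0}\big)\Rightarrow(M,V,G,G').$$
Given $M$, $V$, and $x_t=1$, the pair $(G,G')$ has law (1) with $v=V$. For $x_t=-1$ the two vectors are exchanged, which does not affect $d_F$.

The four terms of (2) have orders $n$, $\sqrt n$, $n^{1/4}$, and $1$. Each of the first three has an almost surely nonzero rescaled limit unless its coefficients vanish. This follows from the arcsine law, (F2), and Lemma 3, respectively. So the first of them with nonzero coefficients decides the comparison, and the fourth decides it if there is none.

In the limit, only the third term can give different answers on the two strings. The outputs are therefore $F(G)$ and $F(G')$, for a conic $F$ determined by $M$, the last bit, and the values $\rho$.

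**The law of $V$.** Let $g\le n$ be the last zero of the walk. If $t>g$, then $V_n=0$. By the arcsine law, this event has probability tending to $1/2$.

Permuting the completed excursions from zero preserves the law of $x$, and it fixes $g$ and $M_n$. So, given $t\le g$, the value of $M_n$, and the number of completed excursions, the excursion containing step $t$ has a uniform index. This index is $L_0(t)$. The number of completed excursions is $L_0(n)$ or $L_0(n)-1$, which tends to infinity.

Hence $V=0$ with probability $1/2$, and otherwise $V$ is uniform on $[0,1]$ and independent of $M$. Since $d_F(0)=0$, both claims follow. ∎

For TieBreak, $G_0$ and $G'_0$ have correlation $1-v$. Thus $d_F(v)=\arccos(1-v)/\pi$ and $J(F)=1/\pi$, which gives the limit $1/(2\pi)$.

### B.2 Solving the Gaussian problem

**Proposition 5 (Optimal value).** *The supremum of $J(F)$ over conic $F$ is $2-\sqrt2$.*

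The upper bound rests on an inequality for two-colorings of the line.

**Lemma 6 (Cuts on the line).** *Let $\lambda=3-2\sqrt2$. For every measurable $\varphi:\mathbb R\to\{\pm1\}$ and every $\tau>0$,*
$$-\int_0^\tau\!\int_0^1\varphi(r)\varphi(r+v)\,dv\,dr\le\lambda\tau+1.$$

*Proof.* Define
$$D(r)=\int_r^{r+1}\varphi,\qquad \gamma(r)=-\tfrac12D(r)\big(\varphi(r)+\varphi(r+1)\big).$$
Almost everywhere, $D'(r)=\varphi(r+1)-\varphi(r)$, so $-\varphi D=\gamma+(D^2)'/4$. The left side of the claim is therefore at most $\int_0^\tau\gamma+1/4$.

Call $\int_P(\gamma-\lambda)$ the *excess* of an interval $P$. Since $\gamma=0$ where $D=0$, it suffices to bound the excess of the components of $\{D\ne0\}\cap(0,\tau)$. By symmetry, consider a component where $D>0$.

**Short intervals.** Let $P$ be a closed interval of length at most one in the closure of this component. Let $H=D(r^*)$ be the maximum of $D$ on $P$, and let
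$$E=\{r\in P:\varphi(r)=\varphi(r+1)=-1\}.$$
Then $\int_P\gamma\le H|E|$.

The sets $E\cap[r^*,\infty)$ and $1+(E\cap(-\infty,r^*))$ lie in $[r^*,r^*+1]$. They overlap in at most one point, and $\varphi=-1$ on both. Hence $|E|\le(1-H)/2$. In particular $\int_P\gamma\le1/8$, so an interval of length exactly one has excess at most $1/8-\lambda$.

Suppose $D$ vanishes at $z\in\{1,2\}$ endpoints of $P$. Since $|D'|\le2$, and $D'=0$ on $E$, we have $|P|\ge|E|+zH/2$. The excess is then at most $(H-\lambda)|E|-\lambda zH/2$. This is nonpositive if $H\le\lambda$. Otherwise it is at most
$$\frac{(H-\lambda)(1-H)-\lambda zH}{2}=\begin{cases}-\tfrac12\big(H-(\sqrt2-1)\big)^2\le0,&z=2,\\[2pt] \tfrac12(H-H^2-\lambda)\le\tfrac18-\tfrac\lambda2,&z=1.\end{cases}$$

**Whole components.** Consider a component with $D=0$ at both ends. If its length is at most one, its excess is nonpositive. Otherwise, cut it into unit intervals and at most one shorter final interval. Since $\lambda>1/6$, the total excess is at most
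$$\big(\tfrac18-\lambda\big)+\big(\tfrac18-\tfrac\lambda2\big)<0.$$
At most two components touch $0$ or $\tau$. The same subdivision bounds the excess of each by $1/8$. ∎

*Proof of Proposition 5.* **Upper bound.** We embed the line in Gaussian space using Slepian's moving-window process. Take independent two-sided Brownian motions $W^0,W^1$. For $a\in\mathbb Z$ and $e\in\{0,1\}$, set
$$G_{2a+e}(r)=W^e(a+r+1)-W^e(a+r).$$
For every $r$ and every $v\in[0,1]$, the pair $(G(r),G(r+v))$ has law (1). Apply Lemma 6 to $\varphi(r)=F(G(r))$, take expectations, and let $\tau\to\infty$. This gives $2J(F)-1\le\lambda$, so $J(F)\le2-\sqrt2$.

**Lower bound.** We build a phase that a flip rotates by $\sqrt2\pi v$. For large integers $m$ and $R$, let $\omega=\sqrt2\pi/m$ and define
$$Z_a=\frac1{\sqrt R}\sum_{r=1}^Re^{-\mathrm i\omega r}G_{4aR+2r},\qquad F(G)=\operatorname{sign}\operatorname{Re}\prod_{a=1}^mZ_a.$$
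Define $Z'_a$ from $G'$ in the same way. The pairs $(Z_a,Z'_a)$ are independent. By (1),
$$\mathbb E[Z'_a\overline{Z_a}]=1-v+v(1-1/R)e^{\mathrm i\omega}.$$
The second moments without conjugation are $O(1/R)$ for fixed $m$, by summing a geometric series. As $R\to\infty$, each pair therefore converges in law to
$$\big(Z,\;\zeta Z+\sqrt{1-|\zeta|^2}\,\tilde Z\big),\qquad \zeta=1-v+ve^{\mathrm i\omega},$$
where $Z,\tilde Z$ are independent standard complex Gaussians.

In this limit, $\arg(Z'_a/Z_a)=\arg\zeta+\theta_a$ with independent symmetric errors $\theta_a$. Since $1-|\zeta|^2=O(m^{-2})$,
$$|\theta_a|=O\big(\min\{1,|\tilde Z/Z|/m\}\big).$$
Using $\Pr[|\tilde Z/Z|>y]=1/(1+y^2)$, we get $\mathbb E\theta_a^2=O(m^{-2}\log m)$.

As $m\to\infty$, it follows that $\sum_a\theta_a\to0$ in probability, while $m\arg\zeta\to\sqrt2\pi v$. The argument of $\prod_aZ_a$ is uniform. By dominated convergence,
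$$\lim_{m\to\infty}\lim_{R\to\infty}J(F)=\int_0^1\min\{\sqrt2v,\;2-\sqrt2v\}\,dv=2-\sqrt2.$$

Finally, $F$ is invariant under positive scaling. Away from the origin, rational halfspaces through the origin generate all Borel sets with this invariance. So for every $\eta>0$, some conic function differs from $F$ on a set of Gaussian measure at most $\eta$. This changes $J$ by at most $2\eta$. ∎

Propositions 4 and 5 prove Theorem 1(2).

## C Depths Four and Five

Fix a rational $\varepsilon\in(0,1/10)$. The programs below depend on a large integer $K$. An event holds *with high probability* (w.h.p.) if its failure probability tends to zero when we take $\limsup_{n}$ and then let $K\to\infty$. Set
$$\delta=e^{-\sqrt K},\qquad m=\lfloor\delta n\rfloor.$$
Any positive power of $\delta$ times any polynomial in $K$ tends to zero.

### C.1 Frozen counters

Define the depth-three counts
$$A(i)=\#[j\le i:S_{j-1}=KL_0(j)],\qquad B(i)=\#[j\le i:S_{j-1}\ge KL_0(j)].$$
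Both are determined by $x_1,\dots,x_{i-1}$.

**Lemma 7 (Frozen counters).** *W.h.p., $A$ and $B$ are constant on $[m,n]$, and*
$$e^{-K^2}\le A(m)/\sqrt n\le e^{K^2},\qquad e^{-2K^2}\le B(m)/n\le\delta.\tag{3}$$

*Proof.* Step $j$ belongs to excursion number $L_0(j)$. Call the $r$-th excursion *tall* if it reaches height $Kr$. These events are independent, with probabilities $1/(2Kr)$. The counters change only during tall excursions.

By (F1) and (F2), w.h.p. $L_0(m)\ge\delta\sqrt n$ and $L_0(n)\le K\sqrt n$. The expected number of tall excursions with index between these bounds tends to $\log(K/\delta)/(2K)$, which vanishes as $K\to\infty$. This proves constancy.

The bound $B(m)\le\delta n$ is immediate. An excursion visits any given positive level once in expectation. So the first $K\sqrt n$ excursions contribute at most $K\sqrt n$ to $A$ in expectation, and Markov's inequality gives the upper bound on $A(m)$.

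The probability that no excursion with $e^{-K^2}\sqrt n\le r<\delta\sqrt n$ is tall tends to $\exp(-(K^2-\sqrt K)/(2K))$. Take the first such tall excursion, with index $r$. It ends before time $m$ w.h.p. Consider the walk after this excursion first reaches $Kr$.

- Each visit to $Kr$ is the last of the excursion with probability $1/(2Kr)$. Hence there are at least $r$ visits w.h.p.
- During the next $Kr^2$ steps, the walk reaches zero with probability at most $1/K$, by Kolmogorov's inequality. By the arcsine law, w.h.p. it spends at least $r^2$ of these steps at or above $Kr$.

These give the two lower bounds. ∎

**The cutoff.** Let $\mathcal C=\{4\lceil(1+\varepsilon)^k\rceil:0\le k\le K^3\}$. For $c\in\mathcal C$, define the depth-three predicate
$$\mathrm{Late}_c(j)=[\,j>cB(j)\,].$$
When (3) holds, let $c^*$ be the largest $c\in\mathcal C$ with $cB(m)\le(1-\varepsilon)n$, and let $T=c^*B(m)$. When (3) fails, let $T=n$. In both cases $T$ is determined by $n$ and the first $m$ bits.

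Under (3) and for large $K$, the element $c^*$ exists and has a successor in $\mathcal C$ that is at most $(1+2\varepsilon)c^*$. Hence
$$(1-3\varepsilon)n\le T\le(1-\varepsilon)n,\qquad T\equiv0\pmod4.$$
On the event of Lemma 7, a program identifies $c^*$ at the last position by comparing each $cB(n)$ with $(1-\varepsilon)n$. On the same event, for $m<j\le n$, the predicate $\mathrm{Late}_{c^*}(j)$ holds exactly when $j>T$.

### C.2 Nearly maximal sensitivity

**Proposition 8 (Depth four).** *For large $K$, the following depth-four program has $\liminf_n\mathrm{as}_n/n\ge1-4\varepsilon$.*

*Proof.* **Construction.** Let
$$\mathcal A=\{\pm(1+1/K)^k:|k|\le K^4\},\qquad R=K^6.$$
Set $h(2r)=(-1)^r$ for $0\le r<R$, and $h=0$ elsewhere. Define
$$Y_c=\sum_{a\in\mathcal A}\sum_{j\le n}\mathrm{Late}_c(j)\,h\big(S_{j-1}-\lfloor aA(j)\rfloor\big)\,x_j.$$
Each equation $S_{j-1}-\lfloor aA(j)\rfloor=2r$ is a conjunction of two depth-three comparisons, so $Y_c$ has depth four. The program outputs the sign of $Y_{c^*}$.

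Let $z_a=\lfloor aA(m)\rfloor$ and $\Phi(s)=\sum_ah(s-z_a)$. Under (3) and for large $n$, these summands have disjoint supports. By Lemma 7, w.h.p.
$$Y_{c^*}=E+\hat Y,\qquad \hat Y=\sum_{T<j\le n}\Phi(S_{j-1})x_j,$$
where $E$ is the contribution of the positions $j\le m$.

**The early part is small.** For fixed $a$ and $r$, the level $\lfloor aA(j)\rfloor+2r$ is monotone in $j$. After a visit to it, the walk stays for $m$ steps on the side that the level moves away from with probability $\Omega(m^{-1/2})$, by (F3). So the expected number of visits up to time $m$ is $O(\sqrt m)$.

The corresponding part of $Y_c$ is a martingale with second moment $O(\sqrt m)$. There are polynomially many triples $(c,a,r)$ in terms of $K$. By Markov's inequality, $|E|\le n^{1/4}$ w.h.p.

**The late part is large.** W.h.p., $1/K\le|S_T|/\sqrt n\le\sqrt K$. By (3), some $z_a$ is then within $\sqrt{n/K}+1$ of $S_T$.

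Condition on the first $T$ bits. For fixed $K$, the ratios $(z_a-S_T)/\sqrt n$ and $(n-T)/n$ are bounded, so we may pass to a subsequence on which they converge. Apply Lemma 3 to the walk after time $T$. It shows that $\hat Y/n^{1/4}$ converges to a centered Gaussian with random variance at least
$$R\min_{|y|\le K^{-1/2}}\ell^y(\varepsilon).$$
As $K\to\infty$, this minimum tends to $\ell^0(\varepsilon)>0$. Hence $|\hat Y|\ge K^{5/2}n^{1/4}$ w.h.p.

**A flip reverses the sign.** Flip a bit $t$ with $m<t\le(1-3\varepsilon)n$. The new string is also uniform, and it has the same first $m$ bits. So w.h.p. its statistic is $E+\hat Y'$, where
$$\hat Y'=\sum_{T<j\le n}\Phi(S_{j-1}-2x_t)\,x_j.$$
Since $h$ alternates, $\Phi(s)+\Phi(s-2x_t)$ vanishes except at $2|\mathcal A|$ levels, where it is $\pm1$. Each level is visited $O(\sqrt n)$ times in expectation. Given the first $T$ bits, we therefore have
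$$\mathbb E(\hat Y+\hat Y')^2=O(K^4\sqrt n).$$
Thus $|\hat Y+\hat Y'|\le K^{9/4}n^{1/4}$ w.h.p. Combined with the previous two bounds, this shows that $E+\hat Y$ and $E+\hat Y'$ have opposite signs. The failure probability is bounded uniformly in $t$, and summing over $t$ proves the claim. ∎

Rescaling $\varepsilon$ proves Theorem 1(3).

### C.3 The parity of a long prefix

**Proposition 9 (Depth five).** *The following depth-five program outputs $\mathrm{Parity}(x_1\cdots x_T)$ w.h.p.*

*Proof.* Since $4$ divides $T$, the prefix has an odd number of $+1$s exactly when $S_T\equiv2\pmod4$. We read the residue of a frozen number by adding a multiple of the walk to it and waiting for the sum to approach zero.

**Construction.** For $c\in\mathcal C$, define the depth-four streams
$$X_c(i)=\sum_{j\le i}\mathrm{Late}_c(j)x_j,\qquad U_c=X_c+4S,\qquad V_c=S+(4K-1)X_c,$$
and the depth-five counts
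$$\begin{aligned}u_{c,r}&=\#[j\le n:\neg\mathrm{Late}_c(j)\wedge U_c(j)=r],&&0\le r<4,\\ v_{c,r}&=\#[j\le n:\mathrm{Late}_c(j)\wedge V_c(j)=r],&&0\le r<4K.\end{aligned}$$
Let $r_1$ maximize $u_{c^*,r}$ and let $r_2$ maximize $v_{c^*,r}$, breaking ties in a fixed way. The program reports odd parity when $r_1+r_2\equiv2\pmod4$.

**Early visits.** The streams $U_c$ and $V_c$ have conditionally symmetric steps of absolute value between $1$ and $4K$. For such a process $Y$, the process $|Y-r|$ is a submartingale that rises by at least one after each visit to $r$. The expected number of visits up to time $m$ is therefore at most $\mathbb E|Y(m+1)|\le4K\sqrt{m+1}$.

There are $O(K^4)$ counts. By Markov's inequality, w.h.p. the positions $j\le m$ contribute less than $\sqrt n/K$ to each. Likewise, w.h.p. $|S_m|$ and all $|X_c(m)|$ are at most $\sqrt n/K$.

**Correctness.** Let $X=X_{c^*}(m)$. On the event of Lemma 7,
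$$\begin{aligned}U_{c^*}(j)&=X+4S_j,&&m<j\le T,\\ V_{c^*}(j)&=(S_T-X)+4K(X+S_j-S_T),&&T<j\le n.\end{aligned}$$
So only two of the counts for $c^*$ can grow after time $m$. They are the $u$-count with $r\equiv X\pmod4$ and the $v$-count with $r\equiv S_T-X\pmod{4K}$.

The first grows whenever $S$ visits one particular level during $(m,T]$. The second grows whenever $S$ visits one particular level during $(T,n]$. Each level is determined at the start of its interval. Since $|S_T|\le\sqrt{Kn}$ w.h.p., each is within $O(\sqrt{n/K})$ of the walk at that time.

Both intervals have length at least $\varepsilon n$. By (F1) and (F2), w.h.p. each level is visited more than $\sqrt n/K$ times. These two counts are then the largest, and
$$r_1+r_2\equiv X+(S_T-X)\equiv S_T\pmod4.\qquad∎$$

Rescaling $\varepsilon$ and taking $K$ large proves Theorem 2(1).

## D No Correlation with the Parity of the Whole String

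*Proof of Theorem 2(2).* We pair almost every input with another input that has the opposite parity and the same output.

**Modes.** Let the program have depth $d$ and $q$ comparisons $\Lambda\ge0$. Let the integer $\kappa\ge1$ bound all increments $|\Lambda(i)-\Lambda(i-1)|$. The *mode* $\mu_e(i)$ lists the values $\Lambda(i)$ of depth at most $e$, each clipped to $[-\kappa-1,\kappa+1]$.

By induction on $e$, the mode $\mu_e(i-1)$ and the bit $x_i$ determine all Boolean streams of depth at most $e$ at position $i$. Indeed, the streams of smaller depth determine the increments, and a clipped value together with its increment determines the next truth value. In particular, a comparison of depth $e$ has increment $\psi_\Lambda(\mu_{e-1}(i-1),x_i)$ for a fixed function $\psi_\Lambda$.

Call $\Lambda$ *live* at time $s$ if $\psi_\Lambda(\mu_{e-1}(s),\cdot)$ is nonconstant.

**An unlikely event.** For a constant $Q$ chosen below and $1\le j\le Q+1$, set
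$$k_j=\lceil n^{4^{-j}}\rceil,\qquad s_j=n-k_j.$$
For $j\le Q$, let $I_j=[s_j,s_{j+1}]$. Call $x$ *bad* if there are $j\le Q$ and a comparison $\Lambda$, of some depth $e$, such that:

- $\Lambda$ is live at $s_j$;
- $\mu_{e-1}$ is constant on $I_j$;
- $|\Lambda(s_{j+1})|\le\kappa(k_{j+1}+2)$.

If $\mu_{e-1}$ is constant on $I_j$, then
$$\Lambda(s_{j+1})=\Lambda(s_j)+\sum_{s_j<i\le s_{j+1}}\psi_\Lambda(\mu_{e-1}(s_j),x_i).$$
Given the first $s_j$ bits, the summands are independent and identically distributed. They are nonconstant if $\Lambda$ is live, and there are only finitely many possible laws. By (F3),
$$\Pr[x\text{ is bad}]=O\Big(\sum_{j\le Q}k_{j+1}/\sqrt{k_j}\Big)=O\big(n^{-4^{-Q-1}}\big).$$
If $x$ is not bad, a comparison meeting the first two conditions keeps the same clipped value from time $s_{j+1}$ to time $n$, whatever the remaining bits are.

**Some interval has a constant mode.** Suppose $x$ is not bad. Let $b_e$ be the number of intervals $I_j$ on which $\mu_e$ is not constant, so $b_0=0$.

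The intervals on which $\mu_{e-1}$ is constant form at most $b_{e-1}+1$ runs of consecutive intervals. Within a run, the live comparisons of depth $e$ have constant clipped values after the first interval. Each other comparison of depth $e$ has a constant increment, so its clipped value changes at most $2\kappa+2$ times. Therefore
$$b_e\le b_{e-1}+(b_{e-1}+1)\big(1+q(2\kappa+2)\big).$$
This bounds $b_d$ independently of $Q$ and $n$. Choose $Q$ larger than the bound. Then $\mu_d$ is constant on some $I_j$.

**The pairing.** Let $\Omega$ be the set of inputs for which $\mu_d$ is constant on some $I_j$. For $x\in\Omega$, take the first such $j$, put $s=s_{j+1}$, and flip bit $s+1$. The choice of $j$ depends only on the first $s$ bits. So this map is an involution of $\Omega$, and it reverses parity.

Suppose $x$ is not bad. The comparisons live at $s$ are those live at $s_j$, and they keep their clipped values through time $n$ on both strings. Every other comparison receives the same increment at step $s+1$ on both strings. By induction on time, these other comparisons then have equal values at all later times, and the modes agree.

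The output is determined by $\mu_d(n-1)$ and $x_n$, and $s+1<n$ for large $n$. So the two outputs agree. Every input that is not bad thus cancels with its partner in $\mathbb E[f\cdot\mathrm{Parity}]$, which gives
$$|\mathbb E[f(x)\,\mathrm{Parity}(x)]|\le\Pr[x\text{ is bad}]=O\big(n^{-4^{-Q-1}}\big).\qquad∎$$
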